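\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ltwo}{\mathcal{L}_2}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\vect}{vec}
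\DeclareMathOperator{\diag}{diag}

\title{Optimal Control of Coupled Multi-Agent Systems\\ when Communication Is at Least as Fast as Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve the $\Htwo$ output-feedback problem for a network of continuous-time linear agents whose dynamics are coupled through point and distributed delays. The plant is of retarded type and may be unstable, and the disturbances may be correlated across agents. The controllers are linear and time-invariant. They communicate with known constant delays, which may be unequal, incommensurate or infinite. We assume that these delays obey the triangle inequality, that messages travel at least as fast as physical interactions, and that the usual $\Htwo$ rank conditions hold. Whenever the problem is feasible, the optimal controller is unique and consists of finitely many integrators and finite impulse response (FIR) blocks. Its kernels and its cost are determined by two linear Fredholm equations on a bounded interval of explicit length, each with finitely many extra scalar unknowns. This extends a theorem of Kashyap and Lessard, which requires decoupled finite-dimensional agents, independent disturbances and a single delay. Their controller is a ratio of exponential polynomials. We prove that one delayed coupling between two agents can rule out every formula of that kind.
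\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that cooperate over a communication network often interact physically as well. An aircraft flies through the wake of another, or water released at one gate of a canal arrives later at the next. Both the messages and the physical effects take time to travel, and the same wind or rain may disturb several agents. This article concerns the optimal control of such networks.

We describe the $N$ agents in the Laplace domain by
\begin{equation}\label{eq:plant}
\bmat{sx\\ z\\ y}=\bmat{A(s)&B_1(s)&B_2(s)\\ C_1(s)&0&D_{12}\\ C_2(s)&D_{21}&0}\bmat{x\\ w\\ u}.
\end{equation}
The state $x$, the input $u$ and the measurement $y$ are partitioned among the agents. The disturbance $w$ and the regulated output $z$ need not be. The matrices $D_{12}$ and $D_{21}$ are constant, and the other five are finite impulse response (FIR) systems. For instance, the equation of Agent $i$ may contain a term $A_{ij}x_j(t-h_{ij})$.

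Messages from Agent $j$ reach Agent $i$ after a time $\tau_{ij}\in[0,\infty]$. A linear time-invariant (LTI) policy therefore has the form
\begin{equation}\label{eq:Kform}
u_i=\sum_{j:\,\tau_{ij}<\infty}e^{-s\tau_{ij}}\hat\K_{ij}(s)\,y_j
\end{equation}
with $\hat\K_{ij}$ proper. We assume that the delays obey the triangle inequality, and that the $(i,j)$ blocks of $A$, $B_2$ and $C_2$ are delayed by at least $\tau_{ij}$. The task is to minimize the $\Htwo$ norm of the map $w\to z$ over the stabilizing policies \eqref{eq:Kform}.

Kashyap and Lessard \cite[Thm.~12]{KL} solved this problem for constant plant matrices under three further restrictions. The dynamics are decoupled ($A,B_2,C_2$ block-diagonal), the disturbances are independent ($B_1,D_{21}$ block-diagonal), and all finite delays between distinct agents are equal. They showed that the optimal controller is built from finite-dimensional and FIR components.

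\medskip\noindent\textbf{Main contribution.}
We remove all three restrictions and allow the infinite-dimensional plant \eqref{eq:plant}. Under the delay condition above and the usual rank conditions, we prove that every feasible problem has a unique optimal controller, and that it consists of finitely many integrators and FIR blocks (Theorem~\ref{thm:main}). The FIR kernels come from two \emph{linear} integral equations on a bounded interval. The two equations share one positive definite operator, whose kernel is a Fourier integral of the problem data. No delay is approximated and no operator Riccati equation is solved. We also obtain an exact feasibility test, an agent-level implementation and a formula for the cost.

For decoupled finite-dimensional agents, the solution can still be written with matrix exponentials (Theorem~\ref{thm:rational}). Our general solution is not a closed form in that sense, and Theorem~\ref{thm:noclosed} shows that none exists. The realization we give is not minimal, and it is larger than the one available in the setting of \cite{KL}.

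Section~\ref{sec:prelim} fixes notation and states the problem. Section~\ref{sec:opt} gives the optimal controller, and Section~\ref{sec:agent} distributes it among the agents. Section~\ref{sec:cost} treats the cost and an example, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection{Literature review}

Rotkowitz, Cogill and Lall \cite{RCL} showed that delay constraints are quadratically invariant \cite{RL} when controllers communicate at least as fast as the dynamics propagate. The synthesis problem is then convex, but it remains infinite-dimensional. For rational plants with sparsity constraints, vectorization turns it into a standard $\Htwo$ problem \cite{RL}, and some graphs admit more structured solutions \cite{LL}.

In discrete time a delay adds only finitely many states. Lamperski and Doyle \cite{LD} reduced the output-feedback problem on a strongly connected graph to a finite quadratic program. Lamperski and Lessard \cite{LaLe} solved the state-feedback problem with independent disturbances on general graphs. Both works allow coupled dynamics. Neither applies to continuous-time delays.

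The exact continuous-time solutions with delayed communication that we know of concern decoupled rational plants. They include bilateral teleoperation \cite{KC} and the closest work to ours, \cite{KL}, which cites \cite{thesis} for an extension to unequal delays. The method of \cite{KL} splits the cost by columns and applies loop shifting \cite{MPS} to each column. The first step fails when the disturbances are correlated or the dynamics are coupled. The second fails when the plant has state delays. For such plants, even centralized problems are usually treated by operator Riccati equations \cite{DMM} or by spectral factorization of irrational matrices \cite{CW}.

Several of our tools are classical. We vectorize as in \cite{RL}. The modal feedback in Appendix~\ref{app:gains} is the reduction method of Fiagbedzi and Pearson \cite{FP}, which we modify to respect communication delays. Recovering a spectral factor from a convolution equation on a finite interval is an idea of Krein \cite{Krein}, developed for matrices by Dym and Gohberg \cite{DG}. Our support arguments parallel the degree arguments of polynomial LQ theory \cite{Kucera}.

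\section{Preliminaries}\label{sec:prelim}

\paragraph{Transfer matrices.}
All systems are real. We write $\Cp$ for the closed right half-plane and $X^\sim(s):=X(-s)^\tp$. A transfer matrix is \emph{proper} if it is analytic and bounded on some right half-plane. The spaces $\Ltwo=\Htwo\oplus\Htwo^\perp$ and $\Hinf$ have their usual meaning, and a matrix belongs to a space if its entries do. We often use the inclusions $\Hinf\Htwo\subset\Htwo$ and $\Hinf\cap\Ltwo\subset\Htwo$. Put
\[
\Delta(s):=sI-A(s),\qquad \sigma(s):=1/(s+1).
\]

\paragraph{Block indexing.}
Agent $i$ has $n_i$ states, $m_i$ inputs and $p_i$ measurements, and any of these numbers may be zero. The totals are $n$, $m$ and $p$. Throughout, $\tau_{ii}=0$ and $\tau_{ij}\le\tau_{ik}+\tau_{kj}$. The largest finite $\tau_{ij}$ is $\bar\tau$. Agents $i$ and $j$ are in the same \emph{component} if $\tau_{ij}$ and $\tau_{ji}$ are both finite.

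Let $\Ss$ be the set of proper matrices $X$, with rows and columns partitioned by agent, such that $e^{s\tau_{ij}}X_{ij}$ is proper when $\tau_{ij}<\infty$ and $X_{ij}=0$ otherwise. By the triangle inequality, $\Ss$ is closed under products. Its elements are block-triangular with respect to a suitable ordering of the components. Moreover,
\begin{equation}\label{eq:inv}
X\in\Ss\ \text{ and }\ 1/\det X\text{ proper}\quad\Longrightarrow\quad X^{-1}\in\Ss,
\end{equation}
because the adjugate of $X$ is a polynomial in $X$ with proper scalar coefficients.

\subsection{Delay}\label{sec:delay}

An \emph{FIR system of length $\ell$} has the form
\[
M(s)=\sum_{k}M_ke^{-st_k}+\int_0^\ell M_{\mathrm d}(t)e^{-st}\,dt=:\int e^{-st}M(dt),
\]
where the sum is finite, $t_k\in[0,\ell]$, and $M_{\mathrm d}$ is square integrable. It is \emph{distributed} if the sum is absent. Lengths add under multiplication. For a constant square matrix $A_u$, comparing impulse responses gives the completion identity
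\begin{equation}\label{eq:completion}
(sI-A_u)^{-1}M(s)=(sI-A_u)^{-1}\hat M-\pi\{M\}(s),\qquad \hat M:=\int e^{-A_ut}M(dt).
\end{equation}
Here $\pi\{M\}$ is the distributed FIR system of length $\ell$ with kernel $t\mapsto\int_{(t,\ell]}e^{A_u(t-t')}M(dt')$.

Let $\Rr(\ell,k)$ be the set of systems $\sigma^k\sum_{j=0}^ks^jM_j(s)$ with each $M_j$ FIR of length $\ell$. Such a system is stable, and it is realized by FIR blocks and $k$ first-order lags per input. With the inner function $\theta(s):=e^{-s\ell}\bigl(\frac{1-s}{1+s}\bigr)^k$, direct substitution shows that
\begin{equation}\label{eq:reflect}
X\in\Rr(\ell,k)\quad\Longrightarrow\quad\theta X^\sim\in\Hinf .
\end{equation}
The \emph{window space} $\W=\W(\ell,k)$ and its reflection in time are
\[
\W:=\Htwo\ominus\theta\Htwo=\{f\in\Htwo:\theta f^\sim\in\Htwo\},\qquad
\W^\sim=\{g\in\Htwo^\perp:\theta g\in\Htwo\}.
\]
The space $\W$ is the orthogonal sum of the distributed FIR systems of length $\ell$ and the span of $e^{-s\ell}\sigma,\dots,e^{-s\ell}\sigma^k$. In particular, $\W\subset\Rr(\ell,k)$.

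\subsection{Problem statement}

Let $A,B_1,B_2,C_1,C_2$ in \eqref{eq:plant} be FIR of length $h$. A proper $\K$ \emph{stabilizes} the plant if the transfer matrix $Y:(d_x,d_y)\to(x,u)$ of the loop
\begin{equation}\label{eq:loop}
\Delta x=B_2u+d_x,\qquad y=C_2x+d_y,\qquad u=\K y
\end{equation}
is in $\Hinf$. The policies \eqref{eq:Kform} are those with $\K\in\Ss$, so our problem is
\begin{equation}\label{eq:opt}
\underset{\K}{\text{minimize}}\quad\Bigl\|\bmat{C_1&D_{12}}Y\bmat{B_1\\ D_{21}}\Bigr\|_2^2
\qquad\text{subject to}\quad \K\in\Ss,\ \ \K\text{ stabilizing}.
\end{equation}

\begin{assumption}[Propagation]\label{as:prop}
$A,B_2,C_2\in\Ss$.
\end{assumption}

\begin{assumption}[Rank conditions]\label{as:rank}
$D_{12}^\tp D_{12}\succ0$ and $D_{21}D_{21}^\tp\succ0$. At each point of the imaginary axis,
$\left[\begin{smallmatrix}\Delta&-B_2\\ C_1&D_{12}\end{smallmatrix}\right]$ has full column rank and
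$\left[\begin{smallmatrix}\Delta&-B_1\\ C_2&D_{21}\end{smallmatrix}\right]$ has full row rank.
\end{assumption}

\begin{assumption}[Stabilizability and detectability]\label{as:stab}
For each component, let $\Delta^c,B_2^c,C_2^c$ be the corresponding diagonal blocks. At each point of $\Cp$, $\bmat{\Delta^c&B_2^c}$ has full row rank and $\left[\begin{smallmatrix}\Delta^c\\ C_2^c\end{smallmatrix}\right]$ has full column rank.
\end{assumption}

No sparsity or delay pattern is imposed on $B_1$, $C_1$, $D_{12}$ or $D_{21}$. All three assumptions hold under the hypotheses of \cite{KL}.

\begin{rem}
The grouping of signals into agents is only a convenience. Suppose the scalar input $u_i$ may use the scalar measurement $y_j$ after a delay $t_{ij}$. Let $p_{kl}$ be the least total delay along a path from $u_l$ to $y_k$ through the entries of $B_2$, $A$ and $C_2$. Suppose the condition $t_{ij}\le t_{ik}+p_{kl}+t_{lj}$ of \cite{RCL} holds for these numbers. Treat every scalar state, input and measurement as an agent, and let $\tau$ be the shortest-path distance. Then Assumption~\ref{as:prop} holds, and the distance from $y_j$ to $u_i$ is still $t_{ij}$. Our results therefore also cover self-delays and non-collocated sensors.
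\end{rem}

\section{Optimal Controller}\label{sec:opt}

We first parameterize the feasible controllers. We then solve the problem for finite-dimensional agents, and finally in general.

\subsection{Parameterization of stabilizing controllers}

We call FIR systems $F,L\in\Ss$ and distributed FIR systems $H_c,H_o\in\Ss$ \emph{nominal gains} if
\[
\Cc:=\bmat{\Delta&-B_2\\ -F&I-H_c}\qquad\text{and}\qquad\Oo:=\bmat{\Delta&-L\\ -C_2&I-H_o}
\]
are nonsingular at every point of $\Cp$. For a stable plant all four gains may be zero.

\begin{lem}\label{lem:gains}
Under Assumption~\ref{as:prop}, the following are equivalent: (i) some $\K\in\Ss$ is stabilizing; (ii) Assumption~\ref{as:stab} holds; (iii) there are nominal gains of length $h+3\bar\tau$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:gains}.
\end{proof}

Fix any nominal gains and put $\delta:=\sigma^{2n}\det\Cc\,\det\Oo$. The entries of
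\[
\diag(\sigma I,I)\,\Cc-\bmat{I&0\\ -F&I}\qquad\text{and}\qquad \Oo\,\diag(\sigma I,I)-\bmat{I&-L\\ 0&I}
\]
lie in $\Htwo\cap\Hinf$ and tend to zero as $|s|\to\infty$ in $\Cp$. Hence $\sigma^n\det\Cc$ and $\sigma^n\det\Oo$ tend to $1$, and they are bounded away from zero on $\Cp$. It follows that
\begin{equation}\label{eq:units}
\delta^{\pm1},\ \Cc^{-1},\ \Oo^{-1}\in\Hinf,\qquad
\delta-1,\ \ \Cc^{-1}-\diag(0,I),\ \ \Oo^{-1}-\diag(0,I)\in\Htwo,
\end{equation}
and that the last three functions vanish at infinity in $\Cp$.

\begin{lem}\label{lem:youla}
Suppose Assumption~\ref{as:prop} holds and nominal gains are given. The equations
\begin{equation}\label{eq:J}
\Delta\xi=B_2u-L\eta,\qquad (I-H_o)\eta=y-C_2\xi,\qquad (I-H_c)u=F\xi+r,
\end{equation}
closed by $r=\Q\eta$, define a bijection from $\Q\in\Hinf\cap\Ss$ to the stabilizing $\K\in\Ss$. The closed-loop map $w\to z$ is $\T_{11}+\T_{12}\Q\T_{21}$, where
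\begin{gather*}
\T_{12}:=\bmat{C_1&D_{12}}\Cc^{-1}\bmat{0\\ I},\qquad
\T_{21}:=\bmat{0&I}\Oo^{-1}\bmat{B_1\\ D_{21}},\\
\T_{11}:=\bmat{C_1&0}\Oo^{-1}\bmat{B_1\\ D_{21}}-\bmat{C_1&D_{12}}\Cc^{-1}\bmat{L\\ 0}\T_{21}.
\end{gather*}
\end{lem}

\begin{proof}
By \eqref{eq:inv}, $\Delta^{-1}=\sigma(\sigma\Delta)^{-1}\in\Ss$. The matrices $\Delta^{-1}$, $H_c$ and $H_o$ tend to zero uniformly as $\operatorname{Re}s\to\infty$. Multiply the first equation in \eqref{eq:J} by $\Delta^{-1}$. For $\Q\in\Ss$, the resulting system for $(\xi,\eta,u)$ in terms of $y$ has a determinant that tends to $1$. So \eqref{eq:inv} gives $u=\K y$ with $\K\in\Ss$. For $\K\in\Ss$, we can likewise solve \eqref{eq:J} and $u=\K y$ in terms of $\eta$, which gives $r=\Q\eta$ with $\Q\in\Ss$. The two maps are mutually inverse, because for large $\operatorname{Re}s$ the equations \eqref{eq:J} are a bijection between pairs $(u,y)$ and pairs $(r,\eta)$.

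In the loop \eqref{eq:loop}, the error $e:=x-\xi$ satisfies
\begin{equation}\label{eq:cascade}
\Oo\bmat{e\\ \eta}=\bmat{d_x\\ d_y},\qquad \Cc\bmat{\xi\\ u}=\bmat{-L\\ \Q}\eta .
\end{equation}
This gives the formula for the closed-loop map. Together with \eqref{eq:units}, it shows that $\K$ is stabilizing if $\Q\in\Hinf$. Conversely, the first two equations in \eqref{eq:J} are the loop \eqref{eq:loop} with state $\xi$ and with $d_x=-L\eta$, $d_y=(I-H_o)\eta$. Thus
$\Q=\bmat{-F&I-H_c}Y\left[\begin{smallmatrix}-L\\ I-H_o\end{smallmatrix}\right]$,
which is in $\Hinf$ if $Y$ is.
\end{proof}

For constant block-diagonal data and $H_c=H_o=0$, this is the parameterization in \cite[Lem.~3]{KL}, so \eqref{eq:opt} contains the problem studied there. See also \cite{LKR} for the delay-free case. Problem \eqref{eq:opt} is now equivalent to
\begin{equation}\label{eq:mm}
\underset{\Q\in\Hinf\cap\Ss}{\text{minimize}}\quad\|\T_{11}+\T_{12}\Q\T_{21}\|_2^2 .
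\end{equation}

Let $\nu$ be the number of scalar entries of $\Q$ that $\Ss$ allows to be nonzero, and assume $\nu\ge1$, since otherwise there is nothing to optimize. List these entries so that their delays satisfy $\tau_1\le\dots\le\tau_\nu$. Let $E$ consist of the corresponding columns of $I_{mp}$, and let $\Lambda:=\diag(e^{-s\tau_1},\dots,e^{-s\tau_\nu})$. Then $\Q\in\Htwo\cap\Ss$ if and only if $\vect\Q\in E\Lambda\Htwo$.

\subsection{Optimal controller without propagation delays}

When the plant and the nominal gains are constant, the vectorized problem is a rational one with several input delays. It can be solved in the time domain, as in \cite{MM}. We record the result because it shows how far formulas like those of \cite{KL} extend.

\begin{thm}\label{thm:rational}
Suppose Assumptions~\ref{as:prop}--\ref{as:stab} hold, $h=0$, and there are constant $F,L\in\Ss$ with $A+B_2F$ and $A+LC_2$ Hurwitz. (Such gains exist if $A,B_2,C_2$ are block-diagonal.) Take $H_c=H_o=0$ and a realization
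\[
\bmat{\vect\T_{11}&(\T_{21}^\tp\otimes\T_{12})E}=\bar C(sI-\bar A)^{-1}\bmat{\bar b&\bar B}+\bmat{0&\bar D}
\]
with $\bar A$ Hurwitz. Let $E_t$ consist of the columns $\alpha$ of $I_\nu$ with $\tau_\alpha\le t$, and put $R_t:=E_t(E_t^\tp\bar D^\tp\bar DE_t)^{-1}E_t^\tp$, or $R_t:=0$ if there are none. Let $X(t)$ solve
\begin{equation}\label{eq:dre}
-\dot X=\bar A^\tp X+X\bar A+\bar C^\tp\bar C-(X\bar B+\bar C^\tp\bar D)R_t(\bar B^\tp X+\bar D^\tp\bar C)
\end{equation}
and equal the stabilizing constant solution for $t\ge\bar\tau$. Then the optimal cost is $\bar b^\tp X(0)\bar b$, and the impulse response of $\vect\Q_\opt$ is $E\rho(t)$, where
\[
\dot\chi=\bar A\chi+\bar B\rho,\qquad\chi(0)=\bar b,\qquad\rho=-R_t(\bar B^\tp X+\bar D^\tp\bar C)\chi .
\]
On each interval where $R_t$ is constant, $\rho$ is given by a matrix exponential.
\end{thm}

\begin{proof}
See Appendix~\ref{app:rational}.
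\end{proof}

\subsection{Optimal controller with propagation delays}

We return to the general plant. Let $U$ be the upper triangular Cholesky factor defined by $U^\tp U=E^\tp(D_{21}D_{21}^\tp\otimes D_{12}^\tp D_{12})E$, and put
\begin{equation}\label{eq:data}
a:=\vect\T_{11},\qquad \G:=\delta\,(\T_{21}^\tp\otimes\T_{12})EU^{-1}\Lambda,\qquad \Gamma:=(\G^\sim\G)^{-1}.
\end{equation}
Let $h_0$ be a common length for the plant matrices and the nominal gains. By Lemma~\ref{lem:gains}, we can always arrange $h_0\le h+3\bar\tau$. Define
\[
\ell:=(2n+m+p+1)h_0+\bar\tau,\qquad \W:=\W(\ell,2n),
\]
and let $\PP$ be the orthogonal projection of $\Ltwo$ onto $\W^\sim$, applied entrywise.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:prop}--\ref{as:stab} hold. The operator $\mu\mapsto\PP(\Gamma\mu)$ on $\nu$-vectors with entries in $\W^\sim$ is boundedly invertible and positive definite, and it differs from the identity by a compact operator. Let the $\nu\times\nu$ matrix $\Phi\in\W^\sim$ and the vector $\lambda\in\W^\sim$ be the unique solutions of
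\begin{equation}\label{eq:window}
\PP(\Gamma\Phi)=\PP(I-\Gamma),\qquad \PP(\Gamma\lambda)=\PP(\Gamma\G^\sim a),
\end{equation}
and define
\[
\M:=I+\Phi^\sim,\qquad v:=\delta\,(I+\Phi)^{-1}(\lambda-\G^\sim a).
\]
Then $\M-I\in\W$, $v\in\W$ and $\M^{-1}\in\Hinf$. The unique solution of \eqref{eq:mm} is
\begin{equation}\label{eq:Qopt}
\vect\Q_\opt=EU^{-1}\Lambda\,\M^{-1}v,
\end{equation}
and the unique solution $\K_\opt$ of \eqref{eq:opt} is given by \eqref{eq:J} with $r=\Q_\opt\eta$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To write \eqref{eq:window} in the time domain, let $\gamma$ be the inverse Fourier transform of $\Gamma-I$. Each column of \eqref{eq:window} has the form $\PP(\Gamma\mu)=\PP f$ with $f$ known. The unknown $\mu(t)$ vanishes for $t>0$. For $t<-\ell$ it equals $e^t$ times a polynomial of degree less than $2n$. The equation reads
\begin{gather*}
\mu(t)+(\gamma*\mu)(t)=f(t),\qquad -\ell<t<0,\\
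\int_{-\infty}^{-\ell}t^je^t\,(\mu+\gamma*\mu-f)(t)\,dt=0,\qquad 0\le j<2n.
\end{gather*}
This is a Fredholm equation of the second kind on $[-\ell,0]$, with $2n\nu$ extra scalar unknowns.

\begin{rem}
By uniqueness, $\K_\opt$ does not depend on the nominal gains. In the setting of \cite{KL} we may take $h_0=0$. The window length $\ell$ is then the processing delay, which is also the length of the FIR blocks found there.
\end{rem}

\section{Agent-level controllers}\label{sec:agent}

Put $V:=\Lambda^{-1}U^{-1}\Lambda$. Since $U$ is upper triangular and the delays are sorted, $V$ and $V^{-1}$ are FIR of length $\bar\tau$. By \eqref{eq:Qopt}, the entries of the blocks $\hat\Q_{ij}:=e^{s\tau_{ij}}(\Q_\opt)_{ij}$ with $\tau_{ij}<\infty$ are the components of $V\M^{-1}v$. We call this single-input system the \emph{regulator}. For a scalar input $f$, it is realized by
\begin{equation}\label{eq:reg}
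\zeta=vf-\Phi^\sim\zeta,\qquad\text{with output } V\zeta .
\end{equation}

\begin{thm}\label{thm:agent}
Under Assumptions~\ref{as:prop}--\ref{as:stab}, $\K_\opt$ has the following implementation. Agent $j$ feeds each of the $p_j$ components of $\eta_j$ into a copy of \eqref{eq:reg}, and adds the relevant outputs to form $r_{ij}=\hat\Q_{ij}\eta_j$. It sends $(\xi_j,\eta_j,u_j,r_{ij})$ to each Agent $i$ with $\tau_{ij}<\infty$. Agent $i$ runs
\begin{align*}
s\xi_i&=\textstyle\sum_j\bigl(A_{ij}\xi_j+(B_2)_{ij}u_j-L_{ij}\eta_j\bigr),\\
\eta_i&=y_i-\textstyle\sum_j\bigl((C_2)_{ij}\xi_j-(H_o)_{ij}\eta_j\bigr),\\
u_i&=\textstyle\sum_j\bigl(F_{ij}\xi_j+(H_c)_{ij}u_j+e^{-s\tau_{ij}}r_{ij}\bigr),
\end{align*}
where the sums are over $j$ with $\tau_{ij}<\infty$. Agent $i$ uses only messages that have already arrived. It needs at most $n_i+2n(\nu+1)p_i$ integrators and finitely many FIR blocks of length $\ell$. In closed loop, the transfer matrix from disturbances added to any of these equations, to \eqref{eq:reg}, or to the messages, to any of the signals, is in $\Hinf$.
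\end{thm}

\begin{proof}
The displayed equations are the block rows of \eqref{eq:J}. Their coefficients are in $\Ss$, so every signal of Agent $j$ appears with a delay of at least $\tau_{ij}$. The systems $v$ and $\Phi^\sim$ lie in $\Rr(\ell,2n)$ and have $1$ and $\nu$ inputs respectively, which gives the count.

A disturbance on a message enters the equations through an FIR block, so it suffices to consider disturbances in the equations. These only add terms to the right-hand sides of \eqref{eq:cascade} and \eqref{eq:reg}. The closed loop remains a cascade: $\Oo^{-1}$ produces $(e,\eta)$, then $\M^{-1}$ produces each $\zeta$, and then $\Cc^{-1}$ produces $(\xi,u)$. All three inverses are in $\Hinf$.
\end{proof}

\subsection{Interpretation of optimal controller}

The first two equations form an observer in which each agent estimates only its own state. By \eqref{eq:cascade}, the residual $\eta_j$ is unaffected by the control inputs. The regulator of Agent $j$ converts this residual into a correction $r_{ij}$ for every agent that $j$ can reach. If $A$, $B_2$, $C_2$ and the nominal gains are block-diagonal, only $r_{ij}$ has to be sent, even when the disturbances are correlated.

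The regulators lie outside the two loops that contain the plant. Replacing them by any stable approximation therefore changes the cost but cannot destabilize the network.

\section{Characterizing the cost}\label{sec:cost}

Let $J(\Q)$ be the objective in \eqref{eq:mm}, and let $J_\opt$ be its minimum.

\begin{thm}\label{thm:cost}
Under Assumptions~\ref{as:prop}--\ref{as:stab},
\begin{equation}\label{eq:cost}
J_\opt=\|\T_{11}\|_2^2-\min_{\mu\in\W^\sim}\bigl\langle\G^\sim a-\mu,\ \Gamma(\G^\sim a-\mu)\bigr\rangle,
\end{equation}
and the minimum is attained only at $\mu=\lambda$. Every $\Q\in\Hinf\cap\Ss$ of finite cost satisfies
\[
J(\Q)=J_\opt+\|\T_{12}(\Q-\Q_\opt)\T_{21}\|_2^2 .
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Every trial function $\mu$ in \eqref{eq:cost} gives a lower bound on $J_\opt$, and every feasible $\Q$ gives an upper bound. The accuracy of a numerical solution of \eqref{eq:window} can thus be checked from both sides.

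\subsection{Two-agent example}

An \emph{exponential polynomial} is a finite sum $\sum_\alpha p_\alpha(s)e^{-\alpha s}$ with real $\alpha$ and polynomials $p_\alpha$. The entries of the controllers in \cite{KL} and in Theorem~\ref{thm:rational} are ratios of exponential polynomials. So are those of any finite interconnection of rational systems, pure delays, and FIR blocks whose kernels are piecewise given by matrix exponentials.

Consider two agents, the first with a sensor and the second with an actuator:
\begin{equation}\label{eq:example}
\dot x_1(t)=-x_1(t)+u(t-1)+w(t),\quad \dot x_2=-x_2+u,\quad y=x_1+w,\quad z=\bmat{x_1+x_2\\ u}.
\end{equation}
Let $\tau_{12}=\tau_{21}=\tau\in[0,1]$. Assumptions~\ref{as:prop}--\ref{as:stab} hold, so the optimal controller consists of integrators and FIR blocks.

\begin{thm}\label{thm:noclosed}
For every $\tau\in[0,1]$, the optimal controller for \eqref{eq:example} is not a ratio of exponential polynomials.
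\end{thm}

\begin{proof}
See Appendix~\ref{app:noclosed}.
\end{proof}

\section{Conclusion}\label{sec:concl}

For retarded plants that satisfy the usual rank conditions, the optimal LTI controller has finite memory whenever the problem is feasible and communication is at least as fast as propagation. Decoupled dynamics, independent disturbances and equal delays are not needed for this. A delayed coupling can destroy the matrix-exponential formulas for the FIR kernels, and the linear equations \eqref{eq:window} take their place.

We have not determined the least memory that each agent needs, nor how the conditioning of \eqref{eq:window} depends on the size of the network. Plants of neutral type are also outside our results.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:gains}}\label{app:gains}

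(iii)$\Rightarrow$(i). Take $\Q=0$ in Lemma~\ref{lem:youla}, whose proof does not use the present lemma.

(i)$\Rightarrow$(ii). The blocks $Y_{11}=(\Delta-B_2\K C_2)^{-1}$, $Y_{21}=\K C_2Y_{11}$ and $Y_{12}=Y_{11}B_2\K$ are in $\Hinf\cap\Ss$. They satisfy
\[
\Delta Y_{11}-B_2Y_{21}=I,\qquad Y_{11}\Delta-Y_{12}C_2=I .
\]
By block-triangularity, the same identities hold for the diagonal blocks of each component. The matrices in Assumption~\ref{as:stab} thus have bounded one-sided inverses on the open right half-plane. By continuity they have full rank on $\Cp$.

(ii)$\Rightarrow$(iii). It suffices to construct $F$ and $H_c$, since $L$ and $H_o$ follow by transposition. We take them block-diagonal over the components. Then $\det\Cc$ is a product over components, so we may assume there is only one. Put $B:=e^{-s\bar\tau}B_2$.

\emph{Unstable modes.} The entire function $\det\Delta$ has finitely many zeros in $\Cp$, because $A$ is bounded there. If it has none, take $F=0$ and $H_c=0$. Otherwise, collect the principal parts at these zeros and write
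\[
\Delta^{-1}=C_u(sI-A_u)^{-1}B_u+G_s .
\]
Here the realization is minimal, the spectrum of $A_u$ lies in $\Cp$, and $G_s$ is analytic on $\Cp$. Let $\Pi_x:=(sI-A_u)^{-1}B_u\Delta$. Apply \eqref{eq:completion} to $M=B_uB$, and write $\hat B:=\hat M$ and $\Pi_u:=\pi\{M\}$. Then
\begin{equation}\label{eq:modal}
(sI-A_u)\Pi_x=B_u\Delta,\qquad C_u\Pi_x=I-G_s\Delta,\qquad (sI-A_u)\Pi_u=\hat B-B_uB .
\end{equation}
Since $(C_u,A_u)$ is observable, the first two identities show that $\Pi_x$ has no poles in $\Cp$. On the other hand, \eqref{eq:completion} with $M'=A_uB_u-B_uA$ gives
\[
\Pi_x=B_u+(sI-A_u)^{-1}\hat M'-\pi\{M'\}.
\]
The middle term is therefore a strictly proper rational function without poles, so it is zero. Thus $\Pi_x$ is FIR of length $h$. Also, $\Pi_u$ is distributed FIR of length $h+\bar\tau$.

\emph{Modal feedback.} Suppose $c^*(s_0I-A_u)=0$ and $c^*\hat B=0$ with $s_0\in\Cp$. By \eqref{eq:modal}, $c^*B_u\bmat{\Delta(s_0)&B(s_0)}=0$. Assumption~\ref{as:stab} gives $c^*B_u=0$, and minimality gives $c=0$. So there is a constant $\hat F$ with $A_u+\hat B\hat F$ Hurwitz. We claim that
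\begin{equation}\label{eq:Cprime}
\bmat{\Delta&-B\\ -\hat F\Pi_x&I-\hat F\Pi_u}
\end{equation}
is nonsingular on $\Cp$. Let $(x,u)$ be in its kernel at $s_0\in\Cp$, and put $\zeta=\Pi_xx+\Pi_uu$. Then $u=\hat F\zeta$, and \eqref{eq:modal} gives $(s_0I-A_u-\hat B\hat F)\zeta=0$. Hence $\zeta=0$ and $u=0$, so $\Delta x=0$ and $\Pi_xx=0$. The second identity in \eqref{eq:modal} now gives $x=0$.

\emph{Enforcing the delays.} Consider the commutative ring of kernels on $[0,\bar\tau]$ that are a multiple of the unit impulse plus a square-integrable function, with convolution truncated to $[0,\bar\tau]$. Every element with impulse coefficient $1$ is invertible, by the Volterra series. Gaussian elimination without pivoting therefore applies to the truncation of $I-\hat F\Pi_u$. It yields a lower triangular $Z_1$ and an upper triangular $Z_2$, with unit diagonals and square-integrable off-diagonal kernels, such that $Z_2Z_1(I-\hat F\Pi_u)$ is diagonal in this ring.

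Regard $Z_1$ and $Z_2$ as FIR systems of length $\bar\tau$, let $Z:=Z_2Z_1$, and define
\[
F:=e^{-s\bar\tau}Z\hat F\Pi_x,\qquad H_c:=I-Z(I-\hat F\Pi_u).
\]
Both have length $h+3\bar\tau$, and $H_c$ is distributed. The kernels of $F$ and of the off-diagonal entries of $H_c$ vanish on $[0,\bar\tau)$, so $F,H_c\in\Ss$. Finally, $\Cc$ is obtained from \eqref{eq:Cprime} by multiplying on the left by $\diag(I,e^{-s\bar\tau}Z)$ and on the right by $\diag(I,e^{s\bar\tau}I)$. Since $\det Z=1$, it is nonsingular on $\Cp$.\qed

\subsection{Reduction to least squares}\label{app:ls}

\begin{lem}\label{lem:ls}
Under Assumptions~\ref{as:prop}--\ref{as:stab}, the following hold.
\begin{enumerate}
\item[(a)] $\T_{11}\in\Htwo$, and the smallest singular value of $\T_{21}^\tp\otimes\T_{12}$ is bounded away from zero on the imaginary axis. A parameter $\Q\in\Hinf$ has finite cost if and only if $\Q\in\Htwo$.
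\item[(b)] $\delta$, $\delta a$ and $\G$ belong to $\Rr(\ell,2n)$.
\item[(c)] $\Psi:=\G^\sim\G$ is bounded and uniformly positive definite on the imaginary axis. The impulse response of $\Psi-I$ is integrable and square integrable.
\item[(d)] The substitution $\vect\Q=\delta EU^{-1}\Lambda q$ is a bijection from $q\in\Htwo$ to $\Q\in\Htwo\cap\Ss$, and it gives $\vect(\T_{11}+\T_{12}\Q\T_{21})=a+\G q$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \eqref{eq:units}, the functions $\T_{11}$, $\T_{12}-D_{12}$ and $\T_{21}-D_{21}$ lie in $\Htwo\cap\Hinf$. They are continuous on the axis and vanish at infinity. Suppose $\T_{12}(\ii\omega)c=0$, and put $(x,u)=\Cc(\ii\omega)^{-1}(0,c)$. Then $\Delta x=B_2u$ and $C_1x+D_{12}u=0$. Assumption~\ref{as:rank} gives $(x,u)=0$, so $c=0$. The transposed argument shows that $\T_{21}^\tp(\ii\omega)$ is injective. The Kronecker product is thus injective at every $\omega$ and in the limit $|\omega|\to\infty$, which gives the uniform bound. The cost is therefore finite exactly when $\Q\in\Ltwo$, and $\Hinf\cap\Ltwo\subset\Htwo$.

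(b) The determinant and the adjugate of $\Cc$ are polynomials in $s$ of degree at most $n$. Their coefficients are FIR of lengths $(n+m)h_0$ and $(n+m-1)h_0$ respectively. The same holds for $\Oo$ with $p$ in place of $m$. Substituting into the formulas of Lemma~\ref{lem:youla} shows that $\delta$, $\delta\T_{11}$ and $\delta\,\T_{21}^\tp\otimes\T_{12}$ belong to $\Rr((2n+m+p+1)h_0,2n)$. The factor $\Lambda$ adds at most $\bar\tau$ to the length.

(c) Write $\G=\G_0+\G_1$ with $\G_0:=(D_{21}^\tp\otimes D_{12})EU^{-1}\Lambda$. The choice of $U$ gives $\G_0^\sim\G_0=\Lambda^\sim\Lambda=I$. The remainder $\G_1$ lies in $\Rr(\ell,2n)\cap\Htwo$, so its impulse response is integrable and square integrable. The same is then true of $\Psi-I=\G_0^\sim\G_1+\G_1^\sim\G_0+\G_1^\sim\G_1$. The bounds on $\Psi$ follow from (a) and \eqref{eq:units}.

(d) We have $\delta U^{-1}\Lambda=\Lambda\,\delta V$, and $(\delta V)^{\pm1}\in\Hinf$. Hence $\delta U^{-1}\Lambda\Htwo=\Lambda\Htwo$. The last claim is the usual identity for the vectorization of a product.
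\end{proof}

\subsection{Proof of Theorem~\ref{thm:rational}}\label{app:rational}

By Lemma~\ref{lem:ls}(a), it suffices to minimize over $\Htwo\cap\Ss$ and to check that the minimizer is in $\Hinf$. By Parseval's identity, this means minimizing $\int_0^\infty|\bar C\chi+\bar D\rho|^2dt$ over square-integrable $\rho$ with $\rho(t)$ in the range of $E_t$, where $\dot\chi=\bar A\chi+\bar B\rho$ and $\chi(0)=\bar b$.

The matrix $\bar A$ is Hurwitz. By Lemma~\ref{lem:ls}(a), $\bar D$ is injective and $(\bar A,\bar B,\bar C,\bar D)$ has no zeros on the imaginary axis. So the algebraic Riccati equation for $t\ge\bar\tau$ has a stabilizing solution, and it is positive semidefinite \cite{ZDG}. On $[0,\bar\tau]$, \eqref{eq:dre} is the Riccati equation of a finite-horizon problem with nonnegative cost, so its solution exists on the whole interval. Completing the square gives
\[
\int_0^\infty|\bar C\chi+\bar D\rho|^2dt=\bar b^\tp X(0)\bar b+\int_0^\infty\bigl|\bar D\bigl(\rho+R_t(\bar B^\tp X+\bar D^\tp\bar C)\chi\bigr)\bigr|^2dt .
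\]
The stated feedback makes the last integral zero. Its trajectory decays exponentially, so $\Q_\opt\in\Hinf$. Along this trajectory, with $A_t:=\bar A-\bar BR_t\bar D^\tp\bar C$,
\[
\frac{d}{dt}\bmat{\chi\\ X\chi}=\bmat{A_t&-\bar BR_t\bar B^\tp\\ -\bar C^\tp(I-\bar DR_t\bar D^\tp)\bar C&-A_t^\tp}\bmat{\chi\\ X\chi}.
\]
Wherever $R_t$ is constant, so is this matrix, and $\rho$ is a fixed linear function of $(\chi,X\chi)$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the following theorem of Gohberg and Krein \cite[\S8]{GK}. \emph{Suppose $\Psi-I$ is the Fourier transform of an integrable matrix function and $\Psi(\ii\omega)\succ0$ for all real $\omega$. Then $\Psi=\M_0^\sim\M_0$, where $\M_0-I$ and $\M_0^{-1}-I$ are transforms of integrable functions supported on $[0,\infty)$.} Only the existence of $\M_0$ is needed.

Let $\theta$ be the inner function that defines $\W$. By Lemma~\ref{lem:ls}(b) and \eqref{eq:reflect},
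\begin{equation}\label{eq:three}
\theta\G^\sim\in\Hinf,\qquad\theta\delta^\sim\in\Hinf,\qquad\theta(\delta a)^\sim\in\Hinf\cap\Ltwo\subset\Htwo .
\end{equation}

\emph{The operator.} By Lemma~\ref{lem:ls}(c), $\Gamma=\Psi^{-1}$ is bounded and uniformly positive definite on the axis. Its compression to any closed subspace is therefore positive definite and boundedly invertible. Also $\Gamma-I=\Gamma(I-\Psi)\in\Ltwo$, so convolution with $\gamma$, compressed to $[-\ell,0]$, is a Hilbert--Schmidt operator. The rest of $\W^\sim$ is finite-dimensional, which proves the compactness claim. Both right-hand sides in \eqref{eq:window} are well defined, and each equation has exactly one solution.

\emph{The multiplier lies in the window.} By Lemma~\ref{lem:ls}(c), $\|a+\G q\|_2^2$ has a unique minimizer $q_\star$ over $\Htwo$. It is characterized by
\begin{equation}\label{eq:normal}
\lambda_0:=\G^\sim(a+\G q_\star)\in\Htwo^\perp .
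\end{equation}
By \eqref{eq:three}, $\theta\lambda_0=(\theta\G^\sim)(a+\G q_\star)\in\Htwo$. Hence $\lambda_0\in\W^\sim$. Solving \eqref{eq:normal} for $q_\star$ gives
\begin{equation}\label{eq:qstar}
q_\star=\Gamma(\lambda_0-\G^\sim a).
\end{equation}
Since $q_\star\in\Htwo$, we have $\PP q_\star=0$. This is the second equation in \eqref{eq:window}, so $\lambda_0=\lambda$.

\emph{The spectral factor lies in the window.} Let $\M_0$ be the factor of $\Psi$ given above, and put $\Phi_0:=\M_0^\sim-I$. The function
\[
\M_0^\sim-\M_0^{-1}=(\Psi-I)\M_0^{-1}
\]
is in $\Ltwo$. The part of its impulse response on $t<0$ is that of $\Phi_0$, and the part on $t>0$ is that of $I-\M_0^{-1}$. Hence $\Phi_0\in\Htwo^\perp$ and $\M_0^{-1}-I\in\Htwo$. Next,
\[
\theta\Phi_0=(\theta\G^\sim)\G\M_0^{-1}-\theta I\in\Hinf\cap\Ltwo\subset\Htwo,
\]
so $\Phi_0\in\W^\sim$. Finally, $\Gamma(I+\Phi_0)-I=\M_0^{-1}-I\in\Htwo$. Applying $\PP$ gives the first equation in \eqref{eq:window}. Therefore $\Phi_0=\Phi$ and $\M_0=\M$. In particular, $\M-I\in\W$ and $\M^{-1}\in\Hinf$.

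\emph{The numerator lies in the window.} Since $\M\Gamma=(I+\Phi)^{-1}$, equation \eqref{eq:qstar} gives $v=\delta\M q_\star\in\Htwo$. From the definition of $v$,
\[
\theta v^\sim=\bigl[(\theta\delta^\sim)\lambda^\sim-\theta(\delta a)^\sim\G\bigr]\M^{-1}.
\]
This is in $\Htwo$ by \eqref{eq:three}, because $\lambda^\sim\in\Htwo$ and $\G,\M^{-1}\in\Hinf$. Hence $v\in\W$.

\emph{Conclusion.} We have $\delta q_\star=\M^{-1}v$. By Lemma~\ref{lem:ls}(d), \eqref{eq:Qopt} is the unique minimizer over $\Htwo\cap\Ss$. It is in $\Hinf$ because $v\in\W\subset\Hinf$. By Lemma~\ref{lem:ls}(a), it is then the unique solution of \eqref{eq:mm}. Lemma~\ref{lem:youla} transfers the result to \eqref{eq:opt}.\qed

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

By \eqref{eq:normal}, $a+\G q_\star$ is orthogonal to $\G\Htwo$. So every $q\in\Htwo$ satisfies
\[
\|a+\G q\|_2^2=J_\opt+\|\G(q-q_\star)\|_2^2,
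\]
which is the second claim. Taking $q=0$ gives $J_\opt=\|a\|_2^2-\|\G q_\star\|_2^2$. For $\mu\in\W^\sim$ we have $\G^\sim a-\mu=(\lambda-\mu)-\Psi q_\star$, and $\lambda-\mu$ is orthogonal to $q_\star$. Therefore
\[
\langle\G^\sim a-\mu,\Gamma(\G^\sim a-\mu)\rangle=\|\G q_\star\|_2^2+\langle\lambda-\mu,\Gamma(\lambda-\mu)\rangle,
\]
and \eqref{eq:cost} follows.\qed

\subsection{Proof of Theorem~\ref{thm:noclosed}}\label{app:noclosed}

\emph{Reduction to a spectral factor.} The plant is stable, so we take zero nominal gains. Then $\Q=\K/(1-e^{-s}\sigma\K)$ and
\[
\T_{11}=\bmat{\sigma\\ 0},\qquad\T_{12}=\bmat{(1+e^{-s})\sigma\\ 1},\qquad\T_{21}=1+\sigma .
\]
Write $\Q\T_{21}=e^{-s\tau}q$. Since $\T_{21}^{\pm1}\in\Hinf$, the new variable $q$ ranges over $\Htwo$. Let $S$ be the Gohberg--Krein factor of $\T_{12}^\sim\T_{12}$. On the imaginary axis,
\begin{equation}\label{eq:psi}
(1-s^2)S(s)S(-s)=\psi(s):=e^s+e^{-s}+3-s^2 .
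\end{equation}
The normal equation says that $-Sq$ is the projection onto $\Htwo$ of $\Theta^\sim\sigma$, where $\Theta:=e^{-s\tau}(1+e^{-s})\sigma/S\in\Hinf$. This projection is $\Theta(1)\sigma$, and $\Theta(1)\ne0$. Hence $q=-\Theta(1)\sigma/S$. If $\K_\opt$ were a ratio of exponential polynomials, then $S$ would be one too. We show that it is not.

\emph{A chain of zeros.} The equation $\varepsilon+1/\varepsilon=s^2-3$ has a root $\varepsilon(s)=s^2(1+O(s^{-2}))$ that is meromorphic at infinity. This root is not rational, because the discriminant $(s^2-1)(s^2-5)$ is not a square. For large integers $j$, the map $s\mapsto2\pi\ii j-\log\varepsilon(s)$ is a contraction of the disc $|s-2\pi\ii j|\le j$, where we use the branch $\log\varepsilon(s)=2\log s+O(s^{-2})$. Its fixed point $s_j$ satisfies $e^{-s_j}=\varepsilon(s_j)$. Thus
\[
\psi(s_j)=0,\qquad s_j/j\to2\pi\ii,\qquad\operatorname{Re}s_j\to-\infty .
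\]

\emph{Divisibility.} We claim that an exponential polynomial $f$ with $f(s_j)=0$ for all large $j$ equals $\psi$ times an exponential polynomial. Group the exponents of $f$ modulo $1$ and reduce each group modulo $\psi$. This gives
\[
f=\psi f_1+\sum_{\alpha}e^{-\alpha s}\bigl(b_\alpha(s)+c_\alpha(s)e^{-s}\bigr),
\]
where $f_1$ is an exponential polynomial, the $\alpha\in[0,1)$ are distinct, and $b_\alpha,c_\alpha$ are polynomials that are not both zero. Suppose the sum is not empty. Each $b_\alpha+c_\alpha\varepsilon$ is meromorphic at infinity, and it is nonzero because $\varepsilon$ is not rational. Also $e^{-\alpha s_j}=e^{-2\pi\ii\alpha j}\varepsilon(s_j)^\alpha$. So at $s_j$, the term indexed by $\alpha$ equals
\[
(\kappa_\alpha+o(1))\,j^{\beta_\alpha}e^{-2\pi\ii\alpha j}\qquad\text{with }\kappa_\alpha\neq0\text{ and }\beta_\alpha\text{ real}.
\]
Dividing $f(s_j)=0$ by the largest power of $j$, we find that a nonempty sum $\sum\kappa_\alpha e^{-2\pi\ii\alpha j}$ tends to zero. But the Ces\`aro mean of its squared modulus tends to $\sum|\kappa_\alpha|^2>0$. This contradiction proves the claim.

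\emph{Descent.} Suppose $S=f/g$ with nonzero exponential polynomials $f$ and $g$. Then \eqref{eq:psi} holds throughout the plane. The factor $S$ is analytic and nonzero in the open right half-plane, so $S(-s_j)$ is finite and nonzero for large $j$. By \eqref{eq:psi}, $S(s_j)=0$, so $f(s_j)=0$ and $\psi$ divides $f$. Since $\psi$ is even, $f(-s_j)=0$, and therefore $g(-s_j)=0$. The claim, applied to $g(-s)$, shows that $\psi$ divides $g$ as well. We may cancel $\psi$ and repeat the argument indefinitely. Then $f$ vanishes to infinite order at every zero of $\psi$, so $f=0$, a contradiction.\qed

\begin{thebibliography}{99}\small

\bibitem{CW} F.~M. Callier and J.~Winkin. Spectral factorization and LQ-optimal regulation for multivariable distributed systems. \emph{Int. J. Control}, 52, 1990.

\bibitem{DMM} M.~C. Delfour, C.~McCalla, and S.~K. Mitter. Stability and the infinite-time quadratic cost problem for linear hereditary differential systems. \emph{SIAM J. Control}, 13, 1975.

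\bibitem{DG} H.~Dym and I.~Gohberg. On an extension problem, generalized Fourier analysis, and an entropy formula. \emph{Integral Equations Operator Theory}, 3, 1980.

\bibitem{FP} Y.~A. Fiagbedzi and A.~E. Pearson. Feedback stabilization of linear autonomous time lag systems. \emph{IEEE Trans. Automat. Control}, 31, 1986.

\bibitem{GK} I.~C. Gohberg and M.~G. Krein. Systems of integral equations on a half line with kernels depending on the difference of arguments. \emph{Amer. Math. Soc. Transl. (2)}, 14, 1960.

\bibitem{thesis} M.~Kashyap. PhD thesis, Northeastern University, 2023. As cited in \cite{KL}.

\bibitem{KL} M.~Kashyap and L.~Lessard. Optimal control of multi-agent systems with processing delays. arXiv:2207.10294.

\bibitem{Krein} M.~G. Krein. Continuous analogues of propositions on polynomials orthogonal on the unit circle. \emph{Dokl. Akad. Nauk SSSR}, 105, 1955.

\bibitem{KC} M.~Kristalny and J.~H. Cho. On the decentralized $H^2$ optimal control of bilateral teleoperation systems with time delays. In \emph{IEEE Conf. Decision and Control}, 2012.

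\bibitem{Kucera} V.~Ku\v{c}era. \emph{Discrete Linear Control: The Polynomial Equation Approach}. Wiley, 1979.

\bibitem{LD} A.~Lamperski and J.~C. Doyle. The $\Htwo$ control problem for quadratically invariant systems with delays. \emph{IEEE Trans. Automat. Control}, 60, 2015. arXiv:1312.7724.

\bibitem{LaLe} A.~Lamperski and L.~Lessard. Optimal decentralized state-feedback control with sparsity and delays. \emph{Automatica}, 58, 2015. arXiv:1306.0036.

\bibitem{LKR} L.~Lessard, M.~Kristalny, and A.~Rantzer. On structured realizability and stabilizability of linear systems. In \emph{American Control Conf.}, 2013.

\bibitem{LL} L.~Lessard and S.~Lall. Optimal control of two-player systems with output feedback. \emph{IEEE Trans. Automat. Control}, 60, 2015. arXiv:1303.3644.

\bibitem{MPS} L.~Mirkin, Z.~J. Palmor, and D.~Shneiderman. $H^2$ optimization for systems with adobe input delays: A loop shifting approach. \emph{Automatica}, 48, 2012.

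\bibitem{MM} A.~A. Moelja and G.~Meinsma. $H_2$-optimal control of systems with multiple i/o delays: Time domain approach. \emph{Automatica}, 41, 2005.

\bibitem{RCL} M.~Rotkowitz, R.~Cogill, and S.~Lall. Convexity of optimal control over networks with delays and arbitrary topology. \emph{Int. J. Systems, Control and Communications}, 2, 2010.

\bibitem{RL} M.~Rotkowitz and S.~Lall. A characterization of convex problems in decentralized control. \emph{IEEE Trans. Automat. Control}, 51, 2006.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle, and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

\end{document}
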